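# Weight Decay Separates Nonlinear Tasks in Two-Layer Multi-Task Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments on neural collapse in multi-task learning suggest that a shared network learns a separate latent feature for each task and adds these features together. The unconstrained feature model cannot explain this, because it has no inputs. We prove the mechanism for fully connected two-layer ReLU networks with weight decay and unpenalized biases, when the $T$ tasks depend on separate blocks of the input. Each task must satisfy a nonlinearity condition that concerns that task alone.

For independent tasks with bounded inputs, the excess regularized cross-entropy risk bounds the squared distance to a network in which every neuron serves one task. Our main theorem makes this separation exact on a small training set. Suppose that each task has boundedly many inputs in general position, and that the other single-task parameters are bounded. Then $O(T\log^3T)$ random combinations of independent inputs suffice for every minimum-norm fitting network to be a disjoint union of optimal single-task networks. Such a network is correct on all of the exponentially many combinations. Polynomially many samples suffice under arbitrary task correlation, provided that conditional probabilities are bounded below. The nonlinearity condition cannot be omitted: for copying $T$ bits, the same guarantee requires all $2^T$ inputs.

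## 1 Introduction

Late in training, the last-layer features of a classifier often concentrate on the vertices of a Simplex Equiangular Tight Frame (ETF). This phenomenon is called *Neural Collapse* (NC) (Papyan et al., 2020). Wang, Li, Zou and Liu (henceforth Wang et al.) study it in multi-task learning (MTL). For balanced labels in the Unconstrained Feature Model (UFM), they prove that the task-specific classifiers are orthogonal ETFs and that each feature is a scaled sum of classifier vectors.

Their explanation of this geometry rests on a further experiment, reported in their Section 5.1. They train a network on images containing two objects, one for each task, and then erase one object. The network has never seen such a masked input, yet two properties hold:

**(L1) Collapse of latent features.** The features of masked inputs collapse to the ETF of the remaining task.

**(L2) Additivity.** Up to centering and scaling, the feature of a full input is the sum of the features of its masked versions.

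The shared network therefore appears to contain one module for each task. Free features attached to training samples say nothing about masked inputs, so a proof must concern the network itself. We ask when weight decay creates these modules, and how much data it needs to do so.

**Related Work.** Whittington et al. (2023) and Dorrell et al. (2025) prove modularity for nonnegative *linear* autoencoders with activity and weight penalties. The latter leave the nonlinear case open. For ReLU networks whose tasks use the same input, Shenouda et al. (2024) and Nakhleh et al. (2024) show that weight decay promotes the sharing of neurons. Appendix C discusses further work and the sources of our techniques.

**Contributions.** We consider tasks on separate input blocks and networks with unpenalized biases. Our positive results concern one hidden layer and global or near-global minimizers.

- **Stable modularity.** For independent nonlinear tasks, every near-minimizer of the regularized cross-entropy risk is close to a modular network. The constant does not depend on the width, the dimension or $T$ (Theorem 3.1).
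- **Exact modularity from few samples.** For finite nonlinear tasks in general position, every minimum-norm network is exactly modular after $O(T\log^3T)$ samples with independent blocks. Correlated blocks with overlap need polynomially many. The constants depend on the individual tasks and the overlap (Theorem 3.2).
- **Limits.** More than $T$ samples are necessary. Tasks whose optimal network has a linear unit can require $2^T$ (Theorem 3.3). With a second hidden layer, even the optimal cost can fail to be additive (Proposition 4.2).
- **Latent features.** Under the assumptions of Theorem 3.2, with fixed orthogonal ETF classifiers, (L1) and (L2) hold in the limit of small weight decay (Corollary 4.1).

## 2 Problem Formulation

### 2.1 Multi-Task Neural Network

An input is $x=(x_1,\dots,x_T)$, where $T\ge2$ and $x_t$ lies in the unit ball of $\mathbb R^{d_t}$. With $\sigma(z)=\max(z,0)$, the network and its weight cost are

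$$f_\theta(x)=c+\sum_j a_j\,\sigma(w_j\cdot x+b_j),\qquad \Omega(\theta)=\frac12\sum_j\big(\|a_j\|^2+\|w_j\|^2\big).$$

The width is finite but unrestricted. The output has one block $f^t$ for each task. For an input or output weight vector, a superscript $t$ selects block $t$, and a superscript $-t$ sets that block to zero. We write $\|\cdot\|$ for the Euclidean norm and the operator norm.

The learner is not told the input blocks. Since $\Omega$ is rotation invariant, they may be any mutually orthogonal subspaces.

**Definition 1** (Modularity). *Let*

$$\operatorname{Mix}(\theta)=\frac12\sum_j\min_{s\in[T]}\big(\|a_j^{-s}\|^2+\|w_j^{-s}\|^2\big).$$

*The network is modular if $\operatorname{Mix}(\theta)=0$.*

In a modular network, each neuron reads one input block and writes to the matching output block. Consequently $f^t(x)$ depends only on $x_t$, on the entire input space.

### 2.2 Training with Cross-Entropy

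Task $t$ is a distribution of pairs $(x_t,y_t)$, where each of its $K_t$ classes has positive probability. For $0<\lambda\le1$, define

$$J(\theta)=\sum_{t=1}^T\mathbb E\,\mathcal L_{CE}\big(f^t_\theta(x),y_t\big)+\lambda\Omega(\theta).\tag{1}$$

Let $J_t^*$ be the infimum for task $t$ trained alone on $x_t$. Let $p_t^*(x_t)$ be the limiting softmax output of a minimizing sequence, constructed in Appendix B.1. With $e_y$ the one-hot label, put

$$\alpha^t=\frac{e_{y_t}-p_t^*(x_t)}{\lambda},\qquad \gamma_t=\big\|\mathbb E\,\alpha^tx_t^{\mathsf T}\big\|.\tag{2}$$

We always have $\gamma_t\le1$. We call the task *nonlinear* if $\gamma_t<1$. This means that, at the single-task optimum, a small additional linear unit costs strictly more than it gains to first order.

### 2.3 Training in the Terminal Phase

Now task $t$ has a finite input set $\mathcal X_t$ and a nonempty polyhedron $S_t(u)$ of acceptable outputs for each $u\in\mathcal X_t$. Given training inputs $x^{(1)},\dots,x^{(N)}$ in $\mathcal X=\prod_t\mathcal X_t$, we consider

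$$\min_\theta\ \Omega(\theta)\quad\text{subject to}\quad f_\theta^t(x^{(i)})\in S_t(x^{(i)}_t)\quad\text{for all }i,t.\tag{3}$$

The choice $S_t(u)=\{z:z_{y_t(u)}-z_k\ge1\text{ for }k\ne y_t(u)\}$ gives maximum-margin classification. Singletons give interpolation, which includes fitting collapsed features. A network is *correct on $\mathcal X$* if it meets the constraints at every point of $\mathcal X$.

Let $R_t$ be the minimum cost of task $t$ alone on all of $\mathcal X_t$. A *certificate* for the task is a vector-valued function $\alpha^t$ on $\mathcal X_t$ such that

$$\sum_u\alpha^t(u)=0,\qquad \Big\|\sum_u\alpha^t(u)\sigma(w\cdot u+b)\Big\|\le\|w\|\ \ \forall w,b,\qquad \sum_u\inf_{z\in S_t(u)}\alpha^t(u)\cdot z=R_t.\tag{4}$$

Minimizers and certificates always exist (Lemma A.3).

**Definition 2** (Regular task). *Task $t$ is $(n,\rho,A,\gamma)$-regular, where $\rho>0$ and $\gamma<1$, if the following hold.*

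1. *General position: $d_t+1\le|\mathcal X_t|\le n$, and for any $d_t+1$ distinct inputs, the matrix with rows $(u,1)$ has smallest singular value at least $\rho$.*
2. *Nonlinearity: some certificate satisfies $\sum_u\|\alpha^t(u)\|\le A$ and $\|\sum_u\alpha^t(u)u^{\mathsf T}\|\le\gamma$.*

Every certificate satisfies the last inequality with $\gamma=1$, as one sees by taking $b$ large in (4). The assumption is that it is strict.

For example, suppose that a task is invariant under a finite orthogonal group with no nonzero fixed vector. Averaging a certificate over the group gives $\gamma=0$. Thus XOR is regular, by the symmetry $u\mapsto-u$.

**Definition 3** (Overlap). *A positive distribution $P$ on $\mathcal X$ has overlap $\kappa>0$ if $P(x_t\mid x_{-t})\ge\kappa$ for all $t$ and $x$.*

## 3 Main Results

### 3.1 Stable Modularity

**Theorem 3.1.** *Suppose that the pairs $(x_t,y_t)$ are independent across tasks, and let $\gamma=\max_t\gamma_t$.*

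1. *We have $\inf J=\sum_tJ_t^*$. Every network, with softmax outputs $p^t_\theta$, satisfies*

$$J(\theta)-\sum_tJ_t^*\ \ge\ \sum_t\mathbb E\,\mathrm{KL}\big(p_t^*(x_t)\,\|\,p_\theta^t(x)\big)+\frac{\lambda^2(1-\gamma)^2}{12}\operatorname{Mix}(\theta).\tag{5}$$

2. *Suppose also that $\gamma<1$, $d_t\le d$, $K_t\le K$, and all class probabilities are at least $p_0$. There is $C=C(d,K,p_0,\lambda,\gamma)$ such that, for $\varepsilon,\delta\in(0,1)$ and*

$$N\ge C\varepsilon^{-2}\big(T\log(2/\varepsilon)+\log(2/\delta)\big),$$

*the following holds with probability at least $1-\delta$. Every minimizer of the empirical version of (1), on $N$ independent samples, has $\operatorname{Mix}(\theta)\le\varepsilon T$.*

The proof is in Appendix B.1.

**Scope.** The inputs may be continuous and the labels noisy. Inequality (5) holds for every network, so it applies to the output of any algorithm that achieves small excess risk.

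### 3.2 Exact Modularity from Few Samples

A random training set contains accidental correlations between every pair of tasks. One might expect a minimum-norm network to exploit them through small cross-task weights. Our main theorem shows that these weights are exactly zero.

**Theorem 3.2.** *Let all tasks be $(n,\rho,A,\gamma)$-regular, and draw the training inputs independently from a distribution $P$ with overlap $\kappa$. There are $C=C(n,\rho,A,\gamma,\kappa)$ and an absolute constant $c_0$ with the following property. Suppose that*

$$N\ge C\log(2/\delta)\cdot\begin{cases}T\log^3T&\text{if }P\text{ is a product distribution},\\ T^{c_0}&\text{in general}.\end{cases}$$

*Then, with probability at least $1-\delta$:*

1. *Every network satisfies*

$$\Omega(\theta)\ \ge\ \sum_tR_t+\frac{\kappa(1-\gamma)}4\operatorname{Mix}(\theta)-A\sum_t\max_i\operatorname{dist}\big(f^t_\theta(x^{(i)}),S_t(x_t^{(i)})\big).\tag{6}$$

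2. *The minimizers of (3) are exactly the disjoint unions of minimum-cost networks for the individual tasks.*
3. *Every minimizer is correct on $\mathcal X$.*

The proof is in Appendices B.2 and B.3.

**Compositional Generalization.** There are up to $n^T$ input combinations. For independent blocks, a nearly linear number of them determines the correct output on all the others.

**Skip Connections Remove the Nonlinearity Assumption.** Add an unpenalized linear term $Bx$ to the network, as in Nakhleh et al. (2024), and take singleton targets. Every task then has a certificate with $\gamma=0$. Theorem 3.2 holds for arbitrary targets on inputs in general position, and $B$ is block diagonal at every minimizer. We prove this at the end of Appendix B.2.

### 3.3 Lower Bounds

**Theorem 3.3.** *Consider any nonempty training set in $\mathcal X$.*

1. *If the tasks are regular, every $R_t$ is positive, and $N\le T$, then no minimizer of (3) is correct on $\mathcal X$.*
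2. *Suppose that the targets are singletons and each $\mathcal X_t$ affinely spans $\mathbb R^{d_t}$. Suppose that each task has a minimum-cost network containing a linear unit, that is, a neuron with $a\ne0$, $w\ne0$ and $w\cdot u+b\ge0$ on $\mathcal X_t$. If $N<2^T$, then some minimizer of (3) is not correct on $\mathcal X$.*

The proof is in Appendix B.4.

**Nonlinear Tasks Can Be Easier.** By part 1, the bound for product distributions is optimal in $T$ up to logarithmic factors. Part 2 applies to the identity map on $\{-1,1\}$. Hence $O(T\log^3T)$ uniform samples make every minimizer correct for $T$ XOR tasks, whereas copying $T$ bits requires all $2^T$ inputs.

## 4 Insights for NC in MTL

### 4.1 Shared Features and Task-Specific Latent Features

Use the network as a feature extractor $h_\theta$ with values in $\bigoplus_t\mathbb R^{K_t-1}$. As in Appendix D.7 of Wang et al., fix classifiers $W^t$ whose rows $m_1^t,\dots,m^t_{K_t}$ form a Simplex ETF in block $t$. For $\lambda_H>0$, let $\theta_\epsilon$ minimize

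$$\sum_{i=1}^N\Big[\sum_t\mathcal L_{CE}\big(W^th_\theta(x^{(i)}),y_t(x_t^{(i)})\big)+\lambda_H\|h_\theta(x^{(i)})\|^2\Big]+\epsilon\,\Omega(\theta).\tag{7}$$

Let $u^{[t]}$ be the masked input with $u$ in block $t$ and zero elsewhere. Let $\bar h_t$ be the average of the class means of $h_{\theta_\epsilon}(u^{[t]})$ over $u\in\mathcal X_t$.

**Corollary 4.1.** *Suppose that every class occurs in $\mathcal X_t$, and that the tasks $S_t(u)=\{m^t_{y_t(u)}\}$ and the sample satisfy the assumptions of Theorem 3.2. There are constants $c_t>0$ such that, with probability at least $1-\delta$, as $\epsilon\to0$:*

1. *(L1) $h_{\theta_\epsilon}(u^{[t]})-\bar h_t\to c_tm^t_{y_t(u)}$ for all $t$ and $u\in\mathcal X_t$.*
2. *(L2) $h_{\theta_\epsilon}(x)\to\sum_tc_tm^t_{y_t(x_t)}$ for all $x\in\mathcal X$.*

The proof is in Appendix B.5. The training set need not contain any masked input, and its labels need not be balanced.

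### 4.2 Impact of Task Correlation

For two binary tasks in the UFM, Wang et al. (Theorem 5.1) prove that label correlation aligns the classifiers. Theorem 3.2 shows that this conclusion depends on the model.

Take maximum-margin targets and regard the hidden layer as the shared feature. Under the assumptions of the theorem, the classifiers of different tasks are supported on disjoint sets of neurons. They are therefore exactly orthogonal. Correlation with positive overlap affects the number of samples needed, but it does not affect the resulting set of minimizers.

### 4.3 Impact of Depth

With one hidden layer, the minimum cost on all of $\mathcal X$ equals $\sum_tR_t$ for any finite tasks (Lemma B.1). This identity fails at every greater depth.

**Proposition 4.2.** *Consider ReLU networks with $L\ge3$ weight matrices, unpenalized biases and cost $\frac12\sum_\ell\|W_\ell\|_F^2$. There are two binary tasks, with unequal margins, whose joint cost on $\mathcal X$ is strictly less than the sum of their separate optimal costs.*

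The proof is in Appendix B.5.

## 5 Conclusion

For two-layer networks and nonlinear tasks on separate input blocks, weight decay produces the task modules suggested by multi-task NC experiments. For regular finite tasks with independent inputs, it does so exactly from nearly linearly many samples.

Several questions remain open. Our constants may be large for complicated individual tasks, and we have not optimized the exponent $c_0$. We do not show that every task satisfies either the nonlinearity condition or the hypothesis of Theorem 3.3(2). We also do not analyze gradient descent.

# Appendix

Appendix A contains the basic lemmas, Appendix B proves the results, and Appendix C discusses related work. Constants $C$ and $c$ may change between occurrences. They may depend on the fixed parameters of the statement being proved, but never on $T$, $N$ or the width.

## A Basic Definition and Lemmas

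A random vector is *$\Lambda$-subgaussian* if every unit linear functional of it has $\psi_2$-norm at most $\Lambda$. By Hoeffding's inequality, a vector made of independent, centered, uniformly bounded blocks is $C$-subgaussian. In this appendix section, $\hat{\mathbb E}$ denotes the average over $M$ independent copies.

**Lemma A.1** (Standard concentration; Vershynin, 2018; Tropp, 2015). *Let $V\in\mathbb R^p$, $q\ge1$ and $p+q\le M$. Each statement holds with probability at least $1-2e^{-q}$.*

1. *If $V$ is $\Lambda$-subgaussian, then $\|(\hat{\mathbb E}-\mathbb E)VV^{\mathsf T}\|\le C\Lambda^2\sqrt{(p+q)/M}$.*
2. *If $\|V\|^2\le B$, $\|\mathbb EVV^{\mathsf T}\|\le1$ and $B(q+\log p)\le M$, then $\|(\hat{\mathbb E}-\mathbb E)VV^{\mathsf T}\|\le C\sqrt{B(q+\log p)/M}$.*
3. *For a fixed function $0\le\omega\le1$, all half-spaces $H$ satisfy $|(\hat{\mathbb E}-\mathbb E)\,\omega(V)\mathbb I[V\in H]|\le C\sqrt{(p+q)/M}$.*

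**Lemma A.2.** *Let $U,V$ be $\Lambda$-subgaussian vectors of dimension at most $p$, with $\|V\|\le B$, and let $I$ take values in $[n]$. These three variables may be dependent. Put $r_{v,z}=\sigma(z_I+v\cdot V)-\sigma(z_I)$. If $0<\eta<1$, $q\ge1$ and*

$$M\ge C\eta^{-2}\big(p\log(2/\eta)+n\log(2+B/(\Lambda\eta))+q\big),$$

*then with probability at least $1-e^{-q}$, we have $\|(\hat{\mathbb E}-\mathbb E)\,Ur_{v,z}\|\le\eta\Lambda^2$ for all unit $v$ and all $z\in\mathbb R^n$.*

*Proof.* Clipping $z$ to $[-B,B]^n$ does not change $r_{v,z}$. Moreover,

$$|r_{v,z}|\le|v\cdot V|,\qquad |r_{v,z}-r_{v',z'}|\le|(v-v')\cdot V|+2\|z-z'\|_\infty.$$

Take $c\eta$-nets for the unit vectors $a$ and $v$, and a grid of spacing $c\eta\Lambda$ for $z$. Each variable $(a\cdot U)r_{v,z}$ has $\psi_1$-norm at most $\Lambda^2$. Bernstein's inequality and a union bound give deviation at most $\eta\Lambda^2/2$ on the net.

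By Lemma A.1(1), the empirical and true second-moment matrices of $U$ and $V$ have norm at most $C\Lambda^2$. By Cauchy–Schwarz, moving to the nearest net point changes each mean by at most $Cc\eta\Lambda^2$. Choose $c$ small. ∎

**Lemma A.3.** *Every finite task has a minimum-cost network and a certificate.*

*Proof.* Work with functions on the input set modulo constants. Let $\mathcal K$ be the convex hull of the functions $a\sigma(w\cdot u+b)$ with $\|a\|,\|w\|\le1$. Modulo constants, $b$ may be restricted to a bounded interval, so $\mathcal K$ is compact. It is symmetric. It spans the space, because we can project the inputs injectively onto a line and interpolate there.

After rescaling each neuron so that $\|a\|=\|w\|$, we see that the gauge of $\mathcal K$ is the least cost of representing a function. This gauge is a norm, so it attains its minimum $R$ on the polyhedron of feasible functions.

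If $R=0$, take $\alpha=0$. Otherwise, separate the interior of $R\mathcal K$ from that polyhedron, and normalize the separating functional to have maximum $1$ on $\mathcal K$. This functional satisfies (4). ∎

The next lemma lets us pass from approximate to exact modularity. A different centered perturbation at each input can increase a neuron's correlation with the certificate only at second order, although ReLU is not smooth.

**Lemma A.4.** *Let $\alpha$ be the certificate of a regular task in $\mathbb R^d$. Let $\zeta$ and $\Delta=(\Delta_u)_u$ be random variables on one probability space, with $\mathbb E\Delta=0$, $\mathbb E\|\Delta\|^2=D^2$ and $\mathbb E\zeta^2=S^2$. Then, for all $w$ and $b$,*

$$\Big\|\sum_u\alpha(u)\,\mathbb E\,\sigma(w\cdot u+b+\zeta+\Delta_u)\Big\|^2\le\|w\|^2+CD(D+S).$$

*Proof.* Call the norm on the left $Z$. By (4) and the Lipschitz property of $\sigma$,

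$$Z\le\|w\|+AD.\tag{8}$$

This settles the case $w=0$. Suppose next that $\|w\|=1$, and write $z_u=w\cdot u+b$. Let $\mathcal I$ consist of the $d+1$ inputs with the smallest $|z_u|$. General position gives $\sum_{u\in\mathcal I}z_u^2\ge\rho^2$. Hence $|z_u|\ge\rho/\sqrt n$ outside $\mathcal I$.

Let $(w',b')$ solve $w'\cdot u+b'=\Delta_u$ for $u\in\mathcal I$. This solution is linear in $\Delta$, so it has mean zero. Its norm is at most $\|\Delta\|/\rho$. Put $\Delta'_u=w'\cdot u+b'$ for all $u$, and consider

$$\sigma(z_u+\zeta+\Delta_u)-\sigma(z_u+\zeta+\Delta_u')-\mathbb I[z_u>0](\Delta_u-\Delta_u').$$

This expression vanishes for $u\in\mathcal I$. For the other inputs, it vanishes when $|\zeta|+|\Delta_u|+|\Delta'_u|<\rho/\sqrt n$, and its absolute value never exceeds $2|\Delta_u-\Delta_u'|$. It is therefore bounded by $C\|\Delta\|(|\zeta|+\|\Delta\|)$. Its last term has mean zero.

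Applying (4) to the neuron $(w+w',\,b+b'+\zeta)$ now gives

$$Z\le\mathbb E\|w+w'\|+CD(D+S)\le\sqrt{1+D^2/\rho^2}+CD(D+S)\le1+CD(D+S).$$

By homogeneity, for general $w$ the excess $e=(Z-\|w\|)_+$ satisfies $\|w\|e\le CD(D+S)$. By (8), it also satisfies $e\le AD$. Expanding $(\|w\|+e)^2$ completes the proof. ∎

## B Theoretical Proofs

### B.1 Proof of Theorem 3.1

The idea is that a neuron is fully useful to a nonlinear task only when its bias lies in a bounded window. Input from another task moves the effective bias. The task with the longest window moves it out of every other window with positive probability.

**Single-task optimality.** Take a minimizing sequence for task $t$, and shift the logits so that those at the origin sum to zero. The costs are bounded, and a network's Lipschitz constant is at most its cost. The logits at the origin are also bounded, because the loss is bounded and every class has positive probability.

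Along a subsequence, the networks therefore converge uniformly on the unit ball to a function $f_t^*$, and their costs converge to a number $\Omega_t^*$. Let $p_t^*$ be the softmax of $f_t^*$.

The limiting objective cannot decrease if we add a constant, add a small neuron, or multiply the function and its cost by a common factor near $1$. Differentiating these three perturbations gives

$$\mathbb E\alpha^t=0,\qquad\|F_t(w,b)\|\le\|w\|,\qquad\mathbb E\,\alpha^t\cdot f_t^*=\Omega_t^*,\tag{9}$$

where $F_t(w,b)=\mathbb E\,\alpha^t\sigma(w\cdot x_t+b)$. Taking $b$ large shows that $\gamma_t\le1$.

**The gap for a mixed neuron.** Fix a joint neuron $(w,b)$ and put $\Phi^t=\mathbb E\,\alpha^t\sigma(w\cdot x+b)$. Independence gives

$$\Phi^t=\mathbb E\,F_t(w^t,\,b+w^{-t}\cdot x),$$

so $\|\Phi^t\|\le\|w^t\|$ for all $t$. We claim that there is an $s$ such that

$$\|\Phi^t\|\le(1-g)\|w^t\|\quad\text{for all }t\ne s,\qquad\text{where }g=\lambda(1-\gamma)^2/12.\tag{10}$$

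We may assume $\mu=(1-\gamma)/2>0$. For $w^t\ne0$, let $I_t$ be the convex hull of

$$\{o\in\mathbb R:\|F_t(w^t,o)\|\ge(1-\mu)\|w^t\|\}.$$

It is empty or a compact interval. For $w^t=0$, let $I_t$ be empty. If $I_t$ is empty, then (10) holds for $t$ because $g\le\mu$. So suppose that some interval is nonempty, and let $I_s=[o_-,o_+]$ be a longest one.

For either endpoint $o$, put $z=w^s\cdot x_s+o$. Since $\|\alpha^s\|\le\sqrt2/\lambda$ and $\sigma(z)=z+\sigma(-z)$,

$$\|F_s(w^s,o)\|\le\frac{\sqrt2}\lambda\mathbb E\sigma(z),\qquad\|F_s(w^s,o)\|\le\gamma\|w^s\|+\frac{\sqrt2}\lambda\mathbb E\sigma(-z).$$

Both expectations are thus at least $\lambda\mu\|w^s\|/\sqrt2$. In particular, $z$ takes both signs, so $|z|\le2\|w^s\|$. Each sign then has probability at least $\lambda\mu/3$. Hence each of the events

$$w^s\cdot x_s>-o_-,\qquad w^s\cdot x_s<-o_+$$

has probability at least $\lambda\mu/3$.

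Now fix $t\ne s$ and condition on the blocks other than $s$ and $t$. The values of $w^s\cdot x_s$ for which $b+w^{-t}\cdot x\in I_t$ form an interval of length at most $o_+-o_-$. Such an interval cannot meet both half-lines above. So the effective bias leaves $I_t$ with probability at least $\lambda\mu/3$, and then $\|F_t\|\le(1-\mu)\|w^t\|$. Since $g=\lambda\mu^2/3$, this proves (10).

It follows that $\frac12(\|a\|^2+\|w\|^2)-a\cdot\Phi\ge\frac g2(\|a^{-s}\|^2+\|w^{-s}\|^2)$ for every $a$. Summing over the neurons, with $\alpha=(\alpha^t)_t$, gives

$$\Omega(\theta)-\mathbb E\,\alpha\cdot f_\theta\ge g\operatorname{Mix}(\theta).\tag{11}$$

**Part 1.** Cross-entropy satisfies the pointwise identity

$$\mathcal L_{CE}(f^t,y_t)=\mathcal L_{CE}(f_t^*,y_t)-\lambda\alpha^t\cdot(f^t-f_t^*)+\mathrm{KL}(p_t^*\|p^t_\theta).\tag{12}$$

Take expectations and use (9) and (11) to obtain (5). Disjoint unions of the minimizing sequences show that $\inf J=\sum_tJ_t^*$.

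**Part 2.** Write $\bar x=\mathbb Ex$, and use hats for empirical quantities. The vectors $\alpha$ and $x-\bar x$ are $C$-subgaussian and have dimension at most $CT$. Take $\eta=c\varepsilon$. By Lemmas A.1 and A.2 and Hoeffding's inequality, the following hold together with probability at least $1-\delta$:

- $\|(\hat{\mathbb E}-\mathbb E)\,\alpha\,[\sigma(w\cdot x+b)-\sigma(w\cdot\bar x+b)]\|\le\eta\|w\|$ for all $w,b$;
- $\|\hat{\mathbb E}\alpha\|\le\eta$, and $\hat{\mathbb E}(w\cdot(x-\bar x))^2\le2\|w\|^2$ for all $w$;
- every class has empirical frequency at least $p_0/2$.

Let $k^t$ be $f^t(\bar x)$ with its coordinate mean subtracted. The class with the smallest coordinate of $k^t$ has loss at least $\|k^t\|/\sqrt K$ at $k^t$. The loss is Lipschitz, so

$$\|k^t\|\le C\big(\hat{\mathbb E}\mathcal L_{CE}(f^t,y_t)+\hat{\mathbb E}\|f^t(x)-f^t(\bar x)\|\big).$$

We also have $(\hat{\mathbb E}\|f(x)-f(\bar x)\|^2)^{1/2}\le\sqrt2\,\Omega(\theta)$. Hence $\|k\|\le C\hat J(\theta)$. The coordinates of each $\alpha^t$ sum to zero, and therefore

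$$|(\hat{\mathbb E}-\mathbb E)\,\alpha\cdot f_\theta|\le\eta\big(\Omega(\theta)+\|k\|\big)\le C\eta\hat J(\theta).$$

This bound passes to the limit $f^*=(f_t^*)_t$. The limiting empirical objective $\hat J^*$ of $f^*$ is at most $CT$, since each $f_t^*$ and $\Omega_t^*$ is bounded by $C$. An empirical minimizer has $\hat J(\theta)\le\hat J^*$. Averaging (12) over the sample and using (9) and (11) gives

$$0\ge\hat J(\theta)-\hat J^*\ge\lambda g\operatorname{Mix}(\theta)-C\eta T.$$

Choosing $c$ small proves the claim. ∎

### B.2 Proof of Theorem 3.2

We average each single-task certificate over values of the other blocks. We do this first with the population, and then with a carefully reweighted sample.

Let $P_{tu}$ be the law of $x\sim P$ after its block $t$ is replaced by $u$. Put $g=\kappa(1-\gamma)$ and

$$\bar\Phi^t(w,b)=\sum_u\alpha^t(u)\,\mathbb E_{P_{tu}}\sigma(w\cdot x+b).$$

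**Lemma B.1.** *Allow $\gamma=1$, and do not assume general position. Let $s$ maximize the range $\ell_s=\max_uw^s\cdot u-\min_uw^s\cdot u$. Then*

$$\|\bar\Phi^s\|\le\|w^s\|,\qquad\|\bar\Phi^t\|\le(1-g)\|w^t\|\quad(t\ne s).$$

*Consequently, every network that is correct on $\mathcal X$ satisfies $\Omega(\theta)\ge\sum_tR_t+g\operatorname{Mix}(\theta)$.*

*Proof.* Write $F_t(o)=\sum_u\alpha^t(u)\sigma(w^t\cdot u+o)$, so that $\bar\Phi^t=\mathbb E_PF_t(b+w^{-t}\cdot x)$. By (4), $\|F_t(o)\|\le\|w^t\|$ for all $o$. Outside an open interval of length $\ell_t$, the neuron is zero or affine on $\mathcal X_t$, and then $\|F_t(o)\|\le\gamma\|w^t\|$.

Fix $t\ne s$ and condition on $x_{-s}$. The two extreme values of $w^s\cdot x_s$ differ by $\ell_s\ge\ell_t$. At least one of them puts $b+w^{-t}\cdot x$ outside that open interval, and it has conditional probability at least $\kappa$. This proves the bounds on $\bar\Phi$.

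For a correct network, (4) gives $\sum_tR_t\le\sum_ja_j\cdot\bar\Phi(w_j,b_j)$. The last claim follows as in (11). ∎

Set $\Lambda=1$ if $P$ is a product distribution, and $\Lambda=\sqrt T$ otherwise. With $\bar x=\mathbb E_Px$, we have $\operatorname{Var}_P(v\cdot x)\le\Lambda^2\|v\|^2$. A *ramp* is a function

$$r(x)=\sigma\big(z(x_s)+v\cdot(x-\bar x)\big)-\sigma\big(z(x_s)\big),$$

where $s\in[T]$, $z:\mathcal X_s\to\mathbb R$, $\|v\|=1$ and $v^s=0$. A *contrast* is an array $c=(c_{tu})$ with $\|c\|\le1$ and $\sum_uc_{tu}=0$ for each $t$.

**Definition 4** (Design). *An $\eta$-design is a family of probability measures $\nu_{tu}$, each supported on the training inputs with $x_t=u$, with the following properties.*

- *(D1) For $s\ne t$, the block $x_s$ has exactly the same law under $\nu_{tu}$ and $P$.*
- *(D2) For unit $v$ with $v^t=0$, the laws of $v\cdot x$ under $\nu_{tu}$ and $P$ are within Wasserstein distance $W_2\le\eta/\Lambda$.*
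- *(D3) For every contrast $c$ and ramp $r$, we have $|\sum_{t,u}c_{tu}(\mathbb E_{\nu_{tu}}r-\mathbb E_{P_{tu}}r)|\le\eta$.*

**Lemma B.2.** *Fix $\eta\in(0,1)$. Under the sample-size assumption of Theorem 3.2, with $C=C(n,\kappa,\eta)$, an $\eta$-design exists with probability at least $1-\delta$. On the same event, for all $t$ and $u$, the vectors $x_{-t}$ of the training inputs with $x_t=u$ affinely span their space.*

We prove this lemma in Appendix B.3, and now deduce the theorem from it.

Define $\Phi^t$ like $\bar\Phi^t$, with $\nu_{tu}$ in place of $P_{tu}$. Fix $(w,b)$, choose $s$ as in Lemma B.1, and put $v=w^{-s}$ and $z(u)=w^s\cdot u+b+v\cdot\bar x$. Then

$$w\cdot x+b=z(x_s)+v\cdot(x-\bar x).$$

**The selected task.** Use a common quantile coupling to realize the laws of $v\cdot(x-\bar x)$ under $P$ and under the measures $\nu_{su}$ as $\zeta$ and $\zeta+\Delta_u$. By (D1), $\mathbb E\Delta_u=0$. By (D2), Lemma A.4 applies with $D\le\sqrt n\,\eta\|v\|/\Lambda$ and $S\le\Lambda\|v\|$. It gives

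$$\|\Phi^s\|^2\le\|w^s\|^2+C\eta\|v\|^2.\tag{13}$$

**The other tasks.** The neuron equals $\sigma(z(x_s))$ plus $\|v\|$ times a ramp. By (D1), the first term contributes nothing to $\Phi^t-\bar\Phi^t$ when $t\ne s$. For a unit vector $a$ with $a^s=0$, the array $(a^t\cdot\alpha^t(u))$ is $A$ times a contrast. Thus (D3) and Lemma B.1 give

$$\|\Phi^{-s}\|\le(1-g+A\eta)\|v\|.\tag{14}$$

**Conclusion.** Choose $\eta$ so that $C\eta\le g/4$ in (13) and $A\eta\le g/2$. For every $a$,

$$a\cdot\Phi\le\frac{\|a^s\|^2+\|w^s\|^2}2+\frac g8\|v\|^2+\Big(1-\frac g2\Big)\frac{\|a^{-s}\|^2+\|v\|^2}2.$$

Summing over the neurons, we obtain

$$\sum_{t,u}\alpha^t(u)\cdot\mathbb E_{\nu_{tu}}f^t_\theta=\sum_ja_j\cdot\Phi(w_j,b_j)\le\Omega(\theta)-\frac g4\operatorname{Mix}(\theta).\tag{15}$$

Each $\nu_{tu}$ is a probability measure on training inputs with $x_t=u$. By (4), the left side of (15) is at least $\sum_tR_t$ minus the distance term of (6). This proves (6).

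A disjoint union of single-task minimizers is feasible and costs $\sum_tR_t$. By (6), it is optimal, and every minimizer is modular. Every $u\in\mathcal X_t$ occurs in the sample, so module $t$ of a minimizer is correct on $\mathcal X_t$. It therefore costs at least $R_t$, and hence exactly $R_t$. This proves parts 2 and 3. ∎

**The skip connection.** Repeat Lemma A.3 modulo affine functions. The resulting certificates satisfy $\sum_u\alpha^t(u)u^{\mathsf T}=0$. Together with (D1), this shows that $Bx$ contributes zero to (15). So the ReLU part of every minimizer is modular.

The targets are singletons, so $\sum_{s\ne t}B^{ts}x_s$ is constant on the training inputs with $x_t=u$. The spanning statement of Lemma B.2 forces $B^{ts}=0$. The rest of the proof is unchanged.

### B.3 Proof of Lemma B.2

It suffices to succeed with probability $1/2$ without the factor $\log(2/\delta)$. A design on a subsample is a design on the whole sample, so we may then try $\lceil\log_2(1/\delta)\rceil$ disjoint subsamples.

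**Notation.** Define $\xi_{tu}(x)=\mathbb I[x_t=u]/P(x_t\mid x_{-t})$. Then $0\le\xi_{tu}\le1/\kappa$, and $\mathbb E[\xi_{tu}G]=\mathbb E_{P_{tu}}G$ for every function $G$.

Let $\psi_s(x_s)$ list an orthonormal basis of the centered functions of $x_s$, so that $\|\psi_s\|^2\le1/\kappa$. Put $\varphi=(1,\psi_1,\dots,\psi_T)$, and let $\varphi_t$ omit the block $\psi_t$. The vectors $\varphi$, $\xi-\mathbf1$ and $x-\bar x$ are $C\Lambda$-subgaussian. Their dimensions are at most $CT$ and their norms are at most $C\sqrt T$.

Let $\Sigma_t=\mathbb E\varphi_t\varphi_t^{\mathsf T}$. In the product case, $\Sigma_t=I$. In general, conditioning on $x_{-s}$ shows that $\operatorname{Var}(\sum_j\beta_j\cdot\psi_j)\ge\kappa\|\beta_s\|^2$ for each $s$. Hence $\Sigma_t\succeq(\kappa/T)I$.

**Step 1: good batches.** Call a weighted sample average $\hat{\mathbb E}$ *$\varepsilon$-good* if, for all $t,u$, half-spaces $H$ and ramps $r$,

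$$\|\hat{\mathbb E}\,\xi_{tu}\varphi_t\varphi_t^{\mathsf T}-\Sigma_t\|\le\varepsilon,\qquad|\hat{\mathbb E}\,\xi_{tu}\mathbb I_H-P_{tu}(H)|\le\varepsilon,\qquad\|(\hat{\mathbb E}-\mathbb E)(\xi-\mathbf1)r\|\le\varepsilon.\tag{16}$$

Convex combinations preserve this property. The three bounds follow from Lemma A.1(1) applied to $\sqrt{\xi_{tu}}\varphi_t$, from Lemma A.1(3), and from Lemma A.2, with union bounds over $t,u,s$.

In the product case, a batch of size $M$ fails to be $\varepsilon$-good with probability at most $\exp(C_\varepsilon T-c_\varepsilon M)$. In general, a batch of size $C(T/\varepsilon)^{c_1}$ is $\varepsilon$-good with probability at least $1/2$, where $c_1$ is absolute.

When $\varepsilon$ is below the smallest eigenvalue of $\Sigma_t$, the empirical matrix in the first bound is nonsingular. Affine functions of $x_{-t}$ are linear in $\varphi_t$, and each $\mathcal X_s$ affinely spans its block. This gives the spanning statement.

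**Step 2: small corrections suffice.** Let $\hat{\mathbb E}$ be $\varepsilon$-good, with $\varepsilon\le1/2$. Assign numbers $\tau_{tu}$ to each sample point, and write $\chi_{tu}=\xi_{tu}\tau_{tu}$. Suppose that

$$\hat{\mathbb E}\,\xi_{tu}(1+\tau_{tu})\varphi_t=\mathbb E\varphi_t,\qquad|\tau_{tu}|\le\varepsilon,\qquad\hat{\mathbb E}(c\cdot\chi)^2\le\varepsilon^2\ \text{ for all contrasts }c.\tag{17}$$

Define $\mathbb E_{\nu_{tu}}G=\hat{\mathbb E}[\xi_{tu}(1+\tau_{tu})G]$. These are probability measures, and they satisfy (D1).

Since $\sum_u\xi_{su}\ge1$, the first bound in (16) gives $\hat{\mathbb E}r^2\le C\Lambda^2$ for every ramp. A contrast satisfies $c\cdot\xi=c\cdot(\xi-\mathbf1)$. By (16) and Cauchy–Schwarz, the error in (D3) is at most $C\Lambda\varepsilon$.

For (D2), write $\zeta=v\cdot(x-\bar x)=\tilde v\cdot\varphi_t$, where $\|\tilde v\|\le1$. The distribution functions of $\zeta$ under $\nu_{tu}$ and $P$ differ by at most $3\varepsilon$. Its second moments differ by at most $3\varepsilon\Lambda^2$.

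After clipping $\zeta$ to $[-B,B]$, the two laws satisfy $W_2^2\le2BW_1\le12B^2\varepsilon$. The squared clipping error is at most $\zeta^2-\min(\zeta^2,B^2)$, and the function $\min(\zeta^2,B^2)$ has total variation $2B^2$. The unclipped laws therefore satisfy

$$W_2^2\le C\big(\mathbb E_P(\zeta^2-B^2)_++\varepsilon B^2+\varepsilon\Lambda^2\big).$$

In the product case, $\zeta$ is $C$-subgaussian. We obtain an $\eta$-design by choosing $B$ large and then $\varepsilon$ small, both independently of $T$. In general, take $B=2\sqrt T$ and $\varepsilon=c\eta^2/T^2$. It remains to achieve (17).

**Step 3: correlated tasks.** Suppose that, in the first equation of (17), the right side minus the left side equals $e_{tu}$. We remove this residual exactly by adding to $\tau_{tu}$ the function

$$\varphi_t^{\mathsf T}\big(\hat{\mathbb E}\,\xi_{tu}\varphi_t\varphi_t^{\mathsf T}\big)^{-1}e_{tu}.\tag{18}$$

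Start from $\tau=0$ and an $\varepsilon'$-good batch, where $\varepsilon'=c\varepsilon/T^2$. The first column of the matrix bound in (16) gives $\|e_{tu}\|\le\varepsilon'$. Hence $|\tau_{tu}|\le C\varepsilon'T^{3/2}$ and $\|\chi\|\le C\varepsilon'T^2$. This proves (17) with polynomially many samples.

**Step 4: independent tasks.** Take $k_0=\lceil2\log_2M\rceil$ batches, each of size $M=\lceil C_1T\log^2T\rceil$. The total size is $O(T\log^3T)$. The quantity

$$\vartheta=\sqrt{T\log^2M/M}$$

tends to zero as $C_1\to\infty$, uniformly in $T$. The constants below do not depend on $C_1$.

Let $\hat{\mathbb E}=\sum_k\omega_k\hat{\mathbb E}_k$, where $\hat{\mathbb E}_k$ is the average over batch $k$, $\omega_k=2^{-k}$ for $k<k_0$, and $\omega_{k_0}=2^{1-k_0}$. Each batch will cancel the residual left by the previous one.

Consider matrices $\beta$ with rows indexed by $(t,u)$ and columns indexed by the coordinates of $\varphi$. Let $\Pi$ set the block $\psi_t$ of each row $(t,u)$ to zero.

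Let $p=\sum_t|\mathcal X_t|$. Let $Q$ be the symmetric $p\times p$ matrix that fixes $\mathbf1^\perp$ and multiplies $\mathbf1$ by $p^{-1/2}$. Define $\|\beta\|_Q=\|Q\beta\|$. The matrix $Q^{-1}$ sends coordinate vectors to vectors of norm at most $\sqrt2$, so each row of $\beta$ has norm at most $\sqrt2\|\beta\|_Q$. The part removed by $\Pi$ is block diagonal, with at most $n$ rows per block. Hence $\|\Pi\beta\|_Q\le C\|\beta\|_Q$.

*One batch.* Fix $\beta=\Pi\beta$, and set $\tau_{tu}=\beta_{tu}\cdot\varphi$. We claim that a fresh batch $k$ satisfies the following with probability at least $1-CM^{-2}$:

$$\max|\tau_{tu}|\le C\sqrt{\log M}\,\|\beta\|_Q,\qquad\|\hat{\mathbb E}_k(Q\chi)(Q\chi)^{\mathsf T}\|\le C\|\beta\|_Q^2,\tag{19}$$

$$\|(\hat{\mathbb E}_k-\mathbb E)(\xi+\chi)\varphi^{\mathsf T}\|_Q\le C\sqrt{(T+\log M)/M}+C\vartheta\|\beta\|_Q.\tag{20}$$

The vector $(Q\xi,\varphi)$ is $C$-subgaussian, so Lemma A.1(1) bounds the contribution of $\xi$ to (20). For the other assertions, we may assume $\|\beta\|_Q=1$. For a unit vector $a$,

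$$a\cdot Q\chi=a\cdot Q\beta\varphi+\sum_tG_t,\qquad G_t=\sum_u(Qa)_{tu}(\xi_{tu}-1)(\beta_{tu}\cdot\varphi).$$

The first term has second moment at most $1$. Expand $G_t=G_{t0}+\sum_{s\ne t}G_{ts}$ according to the blocks of $\varphi$. Here $G_{t0}$ is a centered function of $x_t$, and $G_{ts}$ is centered separately in $x_t$ and $x_s$. By independence, all these terms are orthogonal, except possibly for the pairs $G_{ts},G_{st}$. Therefore

$$\mathbb E\Big(\sum_tG_t\Big)^2\le2\sum_t\mathbb EG_t^2\le C.$$

Thus $V=(Q\chi,\varphi)$ satisfies $\|\mathbb EVV^{\mathsf T}\|\le C$.

By the subgaussian tail bound, $\max_{t,u}|\tau_{tu}(x)|\le C\sqrt{\log M}$ except on a set of probability at most $M^{-10}$. Outside that set, $\|V\|^2\le CT\log M$. Everywhere, $\|V\|^2\le CT^2$. Setting $V$ to zero on the exceptional set changes its second-moment matrix by at most $CT^2M^{-10}$, and changes the batch with probability at most $M^{-9}$.

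Lemma A.1(2) now gives $\|(\hat{\mathbb E}_k-\mathbb E)VV^{\mathsf T}\|\le C\vartheta$. This proves (19) and (20).

*Iteration.* Start from $\beta^1=0$. On batch $k$, use $\tau_{tu}=\beta^k_{tu}\cdot\varphi$, and define

$$E^k=\Pi\big[(\hat{\mathbb E}_k-\mathbb E)(\xi+\chi)\varphi^{\mathsf T}\big],\qquad\beta^{k+1}=-\frac{\omega_k}{\omega_{k+1}}E^k.$$

Here $\mathbb E$ holds $\beta^k$ fixed. Since $\beta^k$ depends only on earlier batches, (19) and (20) apply conditionally.

For large $C_1$, with probability at least $1/2$, these bounds hold for every $k$ and every batch is $\varepsilon$-good. Since $\vartheta$ is small and $\omega_k/\omega_{k+1}\le2$, induction gives

$$\|\beta^k\|_Q+\|E^k\|_Q\le C\sqrt{(T+\log M)/M}\qquad\text{for all }k.$$

Every contrast satisfies $Qc=c$. So (19) gives $|\tau_{tu}|\le C\vartheta$ and $\hat{\mathbb E}(c\cdot\chi)^2\le C\vartheta^2$.

Because $\Sigma_t=I$, the residuals telescope. Omitting the zero block of each row, we have

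$$\hat{\mathbb E}\,\xi_{tu}(1+\tau_{tu})\varphi_t-\mathbb E\varphi_t=\sum_k\omega_k(\beta^k_{tu}+E^k_{tu})=\omega_{k_0}E^{k_0}_{tu}.$$

This vector has norm at most $CM^{-2}$. Correction (18) removes it. That correction changes $\tau_{tu}$ by at most $C\sqrt T M^{-2}$ and $\chi$ by at most $CTM^{-2}$. For large $C_1$, all three conditions in (17) hold. ∎

### B.4 Proof of Theorem 3.3

Problem (3) has a minimizer by the argument of Lemma A.3, and its value is at most $\sum_tR_t$. We use Lemma B.1 with the uniform distribution.

**Part 1.** At a minimizer, every $w_j$ lies in the span of the differences of training inputs. Otherwise, projecting it onto this span and adjusting $b_j$ would lower the cost. The span has dimension at most $N-1<T$.

A minimizer that is correct on $\mathcal X$ would be modular by Lemma B.1. Since every $R_t$ is positive, it would have $T$ nonzero orthogonal input weight vectors. This is a contradiction.

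**Part 2.** If the optimal value is below $\sum_tR_t$, then no minimizer is correct on $\mathcal X$, by Lemma B.1. Otherwise, the disjoint union of the given networks is a minimizer. Let $(a_t,w_t)$ be its linear units, embedded in their blocks.

For each sign vector $\varsigma\in\{\pm1\}^T$, consider the points of $\mathcal X$ that minimize $\sum_t\varsigma_tw_t\cdot x$. These $2^T$ sets are disjoint, because each $w_t$ is nonconstant on $\mathcal X_t$. Choose $\varsigma$ whose set contains no training input. Let $O$ be an orthogonal matrix with first row $\varsigma/\sqrt T$, and replace the linear units by

$$a_j'=\sum_tO_{jt}a_t,\qquad w_j'=\sum_tO_{jt}w_t.$$

This preserves the cost and the matrix $\sum_ta_tw_t^{\mathsf T}$.

For $j\ge2$, choose biases that keep the new units active on all of $\mathcal X$. Set $b_1'=-\min_iw_1'\cdot x^{(i)}$, and adjust the output bias to preserve the training outputs. The result is again a minimizer. On the chosen unseen set, its first unit has negative preactivation. Its output there differs from the target by a nonzero multiple of $a_1'\ne0$. ∎

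### B.5 Proofs for Section 4

**Proof of Corollary 4.1.** As a function of the feature, the bracket in (7) is strongly convex and separates over the blocks. Its minimizer in block $t$ is fixed by all permutations of the incorrect classes, so it equals $c_tm^t_{y_t}$. The loss strictly decreases along $m^t_{y_t}$, so $c_t>0$. Scaling the targets by $c_t$ leaves the certificates unchanged. Let $R$ be the sum of the optimal costs for the scaled targets.

Comparison with an optimal modular interpolant gives

$$\lambda_H\sum_i\Big\|h_{\theta_\epsilon}(x^{(i)})-\sum_tc_tm^t_{y_t(x_t^{(i)})}\Big\|^2+\epsilon\,\Omega(\theta_\epsilon)\le\epsilon R.$$

Thus the training residuals tend to zero and $\Omega(\theta_\epsilon)\le R$. By (6), $\operatorname{Mix}(\theta_\epsilon)\to0$.

If $x_t=x'_t$, Cauchy–Schwarz gives

$$\|h^t(x)-h^t(x')\|\le\sum_j\|a_j^t\|\|w_j^{-t}\|\|x-x'\|\le2\sqrt{\Omega\cdot\operatorname{Mix}}\ \|x-x'\|.$$

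Every $u\in\mathcal X_t$ occurs in training. Hence $h^t(x)\to c_tm^t_{y_t(u)}$ for every fixed $x$ with $x_t=u$, which proves (L2).

The same bound gives $h^s(u^{[t]})-h^s(0)\to0$ for $s\ne t$. Centering removes these constants, and $\sum_km^t_k=0$. This proves (L1). ∎

**Proof of Proposition 4.2.** After optimal rescaling of the layers, a network costs $\frac L2(\prod_\ell\|W_\ell\|_F^2)^{1/L}$. For small $\varepsilon>0$, consider the tasks

$$\mathcal X_1=\{0,1\},\quad f^1(0)\le0,\quad f^1(1)\ge1;\qquad\mathcal X_2=\{0,\varepsilon\},\quad f^2(0)\le0,\quad f^2(\varepsilon)\ge\varepsilon^3.$$

They require Lipschitz constants at least $1$ and $\varepsilon^2$. Their separate costs therefore sum to at least $\frac L2(1+\varepsilon^{4/L})$.

For the joint network, put $q=\varepsilon^2$. The first layer computes $z=x_1+\varepsilon x_2\in\{0,q,1,1+q\}$, and any intermediate layers copy $z$. The last hidden layer computes $n_1=\sigma(z-q)$, $n_2=\sigma(1-z)$ and $n_3=\sigma(z)$. Up to output biases, set

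$$f^1=\frac{n_1-n_2+n_3}{3(1-q)},\qquad f^2=\frac{\varepsilon\,(-n_1+n_2+(2-q)n_3)}{1-q}.$$

The first output is increasing in $z$ and rises by $1$ from $z=q$ to $z=1$. The second takes equal values at $0$ and $1$, and exceeds them by $\varepsilon^3$ at $q$ and $1+q$. So suitable output biases satisfy both tasks.

The product of the squared Frobenius norms is at most $(1+\varepsilon^2)(1+18\varepsilon^2)/(1-q)^2$. The joint cost is thus at most $\frac L2(1+O(\varepsilon^2))$. Since $4/L<2$, this is below the sum of the separate costs for small $\varepsilon$. ∎

## C Discussion about the Related Work

**Neural collapse.** Wang et al. supply the orthogonal ETF geometry and the experiments behind (L1) and (L2). Ma et al. (2026) analyze multi-label NC under label imbalance. These theories describe the features of training samples. Our results also identify the hidden units and determine the outputs on unseen inputs.

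**Modularity.** The closest theory is that of Dorrell et al. (2025). They show that the range of the sources, rather than their independence, governs modularity in a linear model. Lemma B.1 has a similar theme, with a different mechanism. Their modularity comes from an activity penalty, while ours comes from the position of the ReLU threshold and needs only weight decay.

Neuron sharing for tasks on a common input (Shenouda et al., 2024; Nakhleh et al., 2024) is consistent with our results, because one neuron can then serve several tasks without additional input weights. Abedsoltan et al. (2026) prove specialization of neurons to data clusters in the early dynamics of gradient flow.

**Compositional generalization.** Lachapelle et al. (2023) obtain extrapolation to product sets by building additivity into the architecture. Lippl and Stachenfeld (2024) describe its possibilities and failures for kernel models. In Theorem 3.2, the network is fully connected and the additive structure is learned from the sample.

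**Techniques.** Convex duality for two-layer networks is established in Bach (2017) and Ergen and Pilanci (2021). Morwani et al. (2024) use dual certificates to identify maximum-margin features. Our sample weights combine inverse probability weighting (Horvitz and Thompson, 1952) with calibration (Deville and Särndal, 1992). Cancelling residuals on fresh batches follows the golfing scheme of Gross (2011). The ingredients specific to this paper are the gap for mixed neurons, in (10) and Lemma B.1, and the second-order estimate of Lemma A.4, which preserves that gap on a random sample.
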